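# The Threshold of Very Long Semi-Structured SC-LDPC Chains of Large Degree Over the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract**—The threshold of a spatially coupled low-density parity-check (SC-LDPC) ensemble is normally computed by letting the component code length grow before the chain length. We ask what it becomes when the chain length grows first, as in an unterminated stream. We consider the semi-structured $(d_v,d_c)$-regular ensemble over the binary erasure channel, with $d_v$ above an absolute constant and no limit on the number of iterations. We prove that the threshold is
$$\frac{\frac12\ln^2 d_v+O\big((\ln\ln d_v)^2\big)}{d_c},$$
both for full belief propagation (BP) and for window decoding with any window size. Below this value, asymptotically at most a fraction $e^{-d_v}$ of the erasures remains. Above it, at most a fraction $2/\ln^2d_v$ is recovered. At a fixed rate, the threshold therefore tends to zero as the degrees grow. We also find the threshold of exponentially long chains, up to a factor that tends to one as the exponent and the degrees grow.

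## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1], [2] owe their performance to a decoding wave that starts at a boundary of the coupled chain. Over the binary erasure channel (BEC), this wave brings the belief propagation (BP) threshold close to the maximum a posteriori (MAP) threshold of the uncoupled ensemble [3]. Large degrees, which harm uncoupled codes, then become an advantage. Since a sliding window can follow the wave [4], the chain length $L$ is not limited by latency.

For a finite component code length $N$, the wave can stall. Building on [5], Olmos and Urbanke [6] proposed a scaling law for this event. Sokolovskii, Graell i Amat, and Brännström [7] refined it and extended it to window decoding and to the bit error rate (BER). For this purpose they considered an *unterminated* ensemble, with errors counted over an initial segment. In their model a stalled wave never resumes, so over a long enough segment almost every erasure is lost.

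However, the randomness that stops a wave can also start one. The long-run BER of the unterminated ensemble depends on which of these two rare events is more frequent. This suggests that the ensemble has a threshold of its own. What is this threshold, and how does it depend on the degrees and on the window?

The closest earlier work concerns the joint growth of $L$ and $N$, a matter raised in [3]. Olmos and Urbanke [8] studied it by simulation for a protograph ensemble. They reported a heuristic of Montanari according to which threshold saturation ends when $L$ is exponential in $N$, and they left open the limiting BER for fixed $N$ and $L\to\infty$. Decoder stalls and error propagation are studied in [9], [10], and a scaling law for streams restarted by deliberate doping is given in [11]. To our knowledge, the threshold of the undoped chain with $L\to\infty$ first has not been determined in the literature.

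In this paper, we determine it for the ensemble of [6], [7] when the variable node degree $d_v$ is large and the number of iterations is unlimited. It is asymptotic to $\ln^2d_v/(2d_c)$ for every window size and for full BP. In comparison, the uncoupled BP threshold is at most about $\ln d_v/d_c$, and the usual coupled threshold is of order $d_v/d_c$. We also show how the threshold falls as $L$ grows exponentially in $N$ with a large exponent. This gives a quantitative form of Montanari's heuristic for large degrees. The constants are not optimized, and we make no claim for small degrees such as $(5,10)$.

For the lower bound, we observe that a window of size one behaves like slotted ALOHA with a deadline. The bistability and exit times of ALOHA are classical topics [12], [13], and we use an exponential drift argument in the spirit of [14]. For the upper bound, we use the Markov property of peeling [15] to compare full BP with a model that has one independent variable per edge. In that model, exponentially long stopping sets can be assembled from local events. The general idea that rare regions govern very large systems is familiar from bootstrap percolation and disordered magnets [16], [17].

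## II. Preliminaries

We consider the semi-structured $(d_v,d_c,L,N)$ ensemble of [6], [7] with $d_c>d_v$, and abbreviate $d=d_v$ and $k=d_c$. Each position has $N$ variable nodes (VNs) and $M=Nd/k$ check nodes (CNs) with $k$ sockets each. A VN at position $i$ has one edge to each of the CN positions $i,\ldots,i+d-1$.

Let $V_j$ be the set of VNs at positions $j-d+1,\ldots,j$. Independently for each $j$, the edges from $V_j$ to position $j$ are assigned to distinct sockets uniformly at random. The *unterminated* ensemble has VNs at all positions $i\ge1$. The *terminated* ensemble has VNs at positions $1,\ldots,L$ only, which is equivalent to revealing all later bits. For both, $P_b$ denotes the expected fraction of unrecovered bits in the first $L$ positions. The average is over the ensemble and over a BEC with erasure probability $\epsilon>0$.

The peeling decoder repeatedly recovers a VN that is the only unknown neighbor of some CN. Full BP is equivalent to peeling with all CNs. The window decoder of size $W$ peels to exhaustion with the CNs at positions $t,\ldots,t+W-1$, for $t=1,2,\ldots$ in turn. A bit is decided when its last CN position leaves the window, which gives the latency $N(W+d-1)$ of [7].

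Peeling is monotone in the set of erasures and in the set of usable CNs. Hence $P_b$ is largest for $W=1$ on the unterminated ensemble and smallest for full BP on the terminated ensemble. Moreover, $P_b/\epsilon$ is the probability that an erased bit stays erased, so it is nondecreasing in $\epsilon$.

### A. The Scaling Law of [7] for Long Chains

The BER of the unterminated ensemble is approximated in [7] by
$$P_b\approx\frac{\mu_0}{L}\exp\Big(-\frac{\epsilon L-\alpha}{\mu_0}\Big)+\frac{\epsilon L-\alpha-\mu_0}{L},\tag{1}$$
where $\mu_0$ is the mean lifetime of the wave and $\alpha$ accounts for the bits recovered before the wave forms. This law is intended for the waterfall region of chains of moderate length. As $L\to\infty$, the contribution of the wave to (1) vanishes. We do not use (1) in the proofs. Our results identify, for large degrees, the erasure probabilities at which waves really do cease to matter.

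### B. Notation and Binomial Estimates

We write
$$\ell=\ln d,\qquad \rho=\epsilon k/d,\qquad \lambda=\epsilon k.$$
On average, one position contains $\rho M$ erasures and $d$ consecutive positions contain $\lambda M$. All limits are taken as $N\to\infty$ with $d,k,\epsilon$ fixed and $L=L(N)\to\infty$. Constants in $O(\cdot)$ are absolute, whereas $o(\cdot)$ and "large $M$" may depend on $d,k,\epsilon$.

Let $I_\mu(x)=x\ln(x/\mu)-x+\mu$, and let $Y\sim\mathrm{Bin}(nM,\mu/n)$ with $\mu\le n/2$. Then
$$\Pr\{Y\le xM\}\le e^{-MI_\mu(x)},\qquad 0<x\le\mu,\tag{2}$$
and, for integers $y$ with $y/M\to x\in(0,n)$,
$$\Pr\{Y=y\}\ge\exp\big(-M[I_\mu(x)+2(x-\mu)^2/n+o(1)]\big).\tag{3}$$
The first is the Chernoff bound. The second follows from Stirling's formula and the inequality $(1-a)\ln\frac{1-a}{1-b}\le b-a+\frac{(b-a)^2}{1-b}$.

## III. Threshold of Long Chains

We use the following terms, each of which refers to both the terminated and the unterminated ensemble.

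- Decoding *succeeds* if $P_b\to0$ under full BP and $\limsup P_b/\epsilon\le e^{-d}$ for every sequence of window sizes $W(N)\ge1$.
- Decoding *fails* if $\liminf P_b/\epsilon\ge1-2/\ell^2$ under full BP, and hence for every window size.

**Theorem 1.** *There are absolute constants $C$ and $d_0$ such that the following holds for all $d_c>d_v\ge d_0$.*

*(a) If $\epsilon d_c\le\frac12\ell^2-C\ln^2\ell$, decoding succeeds for every $L(N)\to\infty$.*

*(b) If $\epsilon d_c\ge\frac12\ell^2+C\ln^2\ell$, decoding fails whenever $L(N)\ge e^{\ell^2M}$.*

Since $L(N)$ may grow arbitrarily fast, both parts also hold when $L\to\infty$ is taken before $N\to\infty$. The next theorem covers shorter chains.

**Theorem 2.** *For every $\eta\in(0,\frac12]$ there is a $c_0$ such that the following holds for $d_c>d_v\ge c_0$ and $c\ge c_0$. Suppose that $(\ln L)/M\to c$, and let*
$$\epsilon_c=\max\Big\{\frac{d_v}{d_c}\sqrt{2c}\;e^{-1-\sqrt{2c}},\ \frac{\ln^2d_v}{2d_c}\Big\}.$$
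*Decoding succeeds for $\epsilon\le(1-\eta)\epsilon_c$ and fails for $\epsilon\ge(1+\eta)\epsilon_c$.*

### A. Stalls and Restarts

In the propositions and lemmas below, we assume that $d$ exceeds a sufficiently large absolute constant and that
$$\lambda\ge\ell^2/4,\qquad \rho=ze^{-z}\ \text{ with }z\ge z_0,\tag{4}$$
where $z_0$ is also a large absolute constant. Since $\rho\ge\ell^2/(4d)\ge\ell e^{-\ell}$, we have $z\le\ell$. Define
$$\varphi(x)=\ln\frac{xe^{-x}}{\rho},\qquad \Gamma=\int_0^z\varphi(x)\,dx=\frac{z^2}{2}-z.\tag{5}$$

We first give an informal motivation. A CN position adjacent to $xM$ unknown VNs recovers about $xe^{-x}M$ of them, while $\rho M$ new erasures arrive. The wave stalls if $x$ climbs past $z$, which happens at a rate of about $e^{-M\Gamma}$ per position. A new wave starts if $d$ consecutive positions contain fewer than about $zM$ erasures, which has probability about $e^{-MI_\lambda(z)}$.

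The two exponents can be compared exactly. Since $\ln(\lambda/z)=\ell-z$,
$$I_\lambda(z)-\Gamma=\lambda-\tfrac12\ell^2+\tfrac12(\ell-z)^2.$$
If $\lambda\le\ell^2$, then $\ell-z\le2\ln\ell$ and $|I_\lambda'|\le2\ln\ell$ on $[1,\lambda]$. Therefore,
$$I_\lambda(x)-\Gamma=\lambda-\tfrac12\ell^2+O(\ln^2\ell)\quad\text{if }\lambda\le\ell^2\text{ and }|x-\ell|\le3\ln\ell.\tag{6}$$

Sections IV and V prove the following two statements, in which $C_1$ and $C_2$ are absolute constants.

**Proposition 1.** *Under (4), decoding succeeds if either (i) $\limsup(\ln L)/M\le\Gamma-C_1\ln^2z$, or (ii) $\lambda\le\frac12\ell^2-C_1\ln^2\ell$.*

**Proposition 2.** *Under (4), decoding fails if both $\liminf(\ln L)/M\ge\Gamma+C_2\ln z$ and $\lambda\ge\frac12\ell^2+C_2\ln^2\ell$.*

### B. Proofs of the Theorems

*Proof of Theorem 1:* Let $C=\max\{C_1,C_2\}$. By monotonicity, we may take $\lambda=\frac12\ell^2\pm C\ln^2\ell$. For large $d$, (4) holds and $\Gamma+C_2\ln z\le\ell^2$. Apply Proposition 1(ii) and Proposition 2. ∎

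*Proof of Theorem 2:* We may take $\epsilon=(1\pm\eta)\epsilon_c$. Then (4) holds, and $z$ can be made as large as needed by increasing $c_0$. Let $\zeta=1+\sqrt{1+2c}$. Then $\zeta^2/2-\zeta=c$, and $\zeta e^{-\zeta}\sim\sqrt{2c}\,e^{-1-\sqrt{2c}}$ as $c\to\infty$.

With the plus sign, $\lambda\ge(1+\eta)\ell^2/2$ and $\rho\ge(1+\eta/2)\zeta e^{-\zeta}$. Since $x-\ln x$ has slope less than one, $z\le\zeta-\eta/4$. Thus $c-\Gamma\ge(z-1)\eta/4$, and Proposition 2 applies.

With the minus sign, Theorem 1(a) applies if the second term of $\epsilon_c$ is the larger. Otherwise $\rho\le(1-\eta/2)\zeta e^{-\zeta}$, so $z\ge\zeta+\eta/2$. Thus $\Gamma-c\ge(z-2)\eta/2$, and Proposition 1(i) applies. ∎

### C. Comparison With Other Thresholds

The uncoupled BP threshold is $\inf_{0<x\le1}x/(1-(1-x)^{k-1})^{d-1}$ [18, Ch. 3]. Taking $x=(\ell+\ln\ell)/k$ bounds it by $(\ell+O(\ln\ell))/k$. On an infinite chain, coupling therefore still gains a factor that is asymptotically at least $\frac12\ln d_v$.

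Proposition 1(i) also gives an absolute constant $\rho_0>0$ such that, for large $d$, chains with $\ln L=o(N)$ are decoded at $\epsilon_0=\rho_0d/k$. The loss on longer chains is due to the decoder and not to the code.

**Corollary 1.** *For large $d_v$, $\epsilon<\rho_0d_v/d_c$, and any $L(N)\to\infty$, the BER of the terminated ensemble under bitwise MAP decoding tends to zero.*

*Proof:* Let $B=\lfloor\min\{N,\sqrt L\}\rfloor$. Reveal $d-1$ positions after every $B$ positions, as well as any remainder at the end. This reveals $o(NL)$ bits and leaves terminated chains of length $B$. At $\epsilon_0$, BP recovers all but $o(NL)$ of their bits on average. The expected entropy of the codeword given the channel output is thus $o(NL)$.

By the area theorem [18, Ch. 3], this entropy equals $NL\int_0^{\epsilon_0}P_b^{\rm MAP}(u)\,u^{-1}du$. The integrand is nondecreasing, so it tends to zero at every $u<\epsilon_0$. ∎

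## IV. Window Decoding Below the Threshold

In this section, we prove Proposition 1. It suffices to consider the unterminated ensemble.

### A. The Window of Size One

Let $X_j$ be the number of unknown VNs in $V_j$ when the decoder with $W=1$ reaches position $j$, with $X_0=0$. Let $\mathcal F_j$ be generated by the erasures at positions up to $j$ and the graph at CN positions before $j$. Given $\mathcal F_j$, the edges of these $X_j$ VNs occupy a uniformly random set of sockets at position $j$.

Let $K_j$ be the number of CNs that receive exactly one of these edges. Each VN has only one edge to position $j$, so exactly $K_j$ VNs are recovered there. Hence
$$X_{j+1}\le X_j-K_j+A_{j+1},\tag{7}$$
where $A_{j+1}\sim\mathrm{Bin}(N,\epsilon)$ is independent of $\mathcal F_j$ and $K_j$.

Define
$$p(x)=\varphi(\max\{x,2\ln z\})+\ln(1-1/z),\qquad 0\le x\le z-1,$$
and $p(x)=0$ for $x>z-1$. The function $p$ is nonincreasing, with $z/2\le p(0)\le z$ and $p(z-1)\ge\ln2$. Thus $U(x)=\int_0^xp$ is concave and nondecreasing. Comparison with (5) gives
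$$U(z-1)=\Gamma+O(\ln^2z).\tag{8}$$
Let $Z_j=\exp(MU(X_j/M))$.

**Lemma 1.** *For large $M$, if $X_j\le(z-1)M$, then $\mathbb E[Z_{j+1}\mid\mathcal F_j]\le\frac12Z_j+e^{2M}$.*

*Proof:* Write $x=X_j/M$ and $p=p(x)$. Concavity and (7) give $Z_{j+1}\le Z_je^{p(A_{j+1}-K_j)}$. Also,
$$\mathbb E[e^{pA_{j+1}}]\le\exp\big(M\rho e^p(1-e^{-p})\big).$$
If $x<1/z$, then $Z_j\le e^M$ and $\rho e^p\le1$, which gives the bound $e^{2M}$.

Suppose that $1/z\le x\le z-1$. If the sockets were occupied independently with probability $x/k$, then $K_j$ would be $\mathrm{Bin}(M,b)$ with $b=x(1-x/k)^{k-1}$. The actual law is obtained by conditioning on exactly $X_j$ occupied sockets. This is the most likely number, so it has probability at least $1/(Mk+1)$. Therefore,
$$\mathbb E[e^{p(A_{j+1}-K_j)}\mid\mathcal F_j]\le(Mk+1)\exp\big(-M(1-e^{-p})(b-\rho e^p)\big).\tag{9}$$
Since $k\ge e^z$, we have $b\ge xe^{-x}(1-x^2/k)\ge(1-\frac1{2z})xe^{-x}$. Since $\varphi$ is concave and $\varphi(1/z)\ge\varphi(2\ln z)$, we have $\rho\le\rho e^p\le(1-\frac1z)xe^{-x}$. Thus $b-\rho e^p\ge\rho/(2z)$. The right side of (9) is at most $(Mk+1)e^{-M\rho/(4z)}$, which is below $1/2$ for large $M$. ∎

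### B. Persistence and Restart of the Wave

**Lemma 2.** *Let $\delta=6/z$. Under either hypothesis of Proposition 1, $\max_{t\le2L}\Pr\{X_t>\delta M\}\to0$.*

*Proof:* Let $T=\lfloor e^{M(U(z-1)-3)}\rfloor$. Let $\sigma$ be a stopping time with $X_\sigma\le(z-2)M$, and let $\tau$ be the first later time at which $X_\tau>(z-1)M$. Then $Z_\tau=e^{MU(z-1)}$ and $Z_\sigma\le2^{-M}e^{MU(z-1)}$. Conditionally on $\mathcal F_\sigma$, Lemma 1 gives
$$\mathbb E[Z_{\min\{\tau,\sigma+n\}}]\le Z_\sigma+ne^{2M},\qquad \mathbb E[Z_{\sigma+n}\mathbf 1_{\{\tau>\sigma+n\}}]\le2^{-n}Z_\sigma+2e^{2M}.$$
We have $U(\delta)=\delta p(0)\ge3$. Applying Markov's inequality to both estimates yields, for $n\le T$,
$$\Pr\{X_{\sigma+n}>\delta M\mid\mathcal F_\sigma\}\le2^{-M}+3e^{-M}+2^{-n}Z_\sigma e^{-3M}.\tag{10}$$
Taking $\sigma=0$, so that $Z_\sigma=1$, covers all $t\le T$. Under hypothesis (i), (8) gives $T\ge2L$ for large $M$, provided that $C_1$ is large enough.

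Now assume (ii) and let $t>T$. The interval $(t-T,t-T/2]$ contains at least $T/(2d)-2$ disjoint runs of $d$ positions. By (3) with $n=k$, each run independently contains at most $(z-2)M$ erasures with probability at least $e^{-M(I_\lambda(z-2)+1)}$. By (6) and (8), for $C_1$ large enough,
$$I_\lambda(z-2)+1<U(z-1)-3.$$
Such a run therefore exists with probability $1-o(1)$, uniformly in $t$.

Let $\sigma$ be the last position of the first such run. Then $X_\sigma\le(z-2)M$, whatever happened earlier. Apply (10) with $n=t-\sigma\in[T/2,T]$. Since $Z_\sigma\le e^{Mz^2}$ and $T$ is exponential in $M$, the bound tends to zero. ∎

### C. Bit Error Probability

Given $\mathcal F_j$, an unknown VN shares its CN at position $j$ with another unknown VN with probability at most $X_j/M$. A VN at position $i$ is lost only if it is erased and this happens at all $d$ of its positions. The probability of this event is at most
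$$\epsilon\delta^d+\sum_{j=i}^{i+d-1}\Pr\{X_j>\delta M\}.$$
By Lemma 2, $\limsup P_b/\epsilon\le\delta^d\le e^{-d}$ for $W=1$, and hence for every $W$.

It remains to show that $P_b\to0$ under full BP. Suppose that $m\le M$ given edges at one position leave no CN with exactly one of them. When they are placed in turn, at least $m/2$ must land in an already occupied CN, and each does so with conditional probability at most $m/M$. The event thus has probability at most $2^m(m/M)^{m/2}=(4m/M)^{m/2}$.

Fix $B$ and an interval $J\subseteq[1,2L]$ of $B$ positions. Consider subsets of $\bigcup_{j\in J}V_j$ with $n_iM$ VNs at position $i$. Put $y_j=\sum_{i=j-d+1}^jn_i$, and suppose that $y_j\le\delta$ for $j\in J$. The expected number of such sets that are erased and give no CN in $J$ exactly one neighbor is at most $e^{M\Psi}$, where
$$\Psi=\sum_if(n_i)+\sum_{j\in J}\frac{y_j}{2}\ln(4y_j),\qquad f(n)=n\ln\frac{e\rho}{n}.$$
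By concavity, $\sum_if(n_i)\le\sum_jf(y_j/d)$. At most $2d$ indices outside $J$ contribute to the last sum, each by at most $\max f=\rho$. Hence
$$\Psi\le2\lambda+\sum_{j\in J}y_j\Big[\frac1d\ln\frac{e\lambda}{y_j}+\frac12\ln(4y_j)\Big]\le2\lambda-\sum_{j\in J}y_j,$$
since $\lambda\le d$ and $\delta$ is small. There are polynomially many profiles $(n_i)$. Thus, with probability $1-o(1)$, no such set has $\sum_{j\in J}y_j\ge2\lambda+1$.

The set left by full BP gives no CN exactly one neighbor, and it has at most $X_j$ elements in $V_j$. By Lemma 2, with probability $1-o(1)$ it has at most $(2\lambda+1)M$ VNs at the positions in $J$. Hence $\limsup P_b\le(2\lambda+1)/B$. Since $B$ is arbitrary, Proposition 1 follows. ∎

## V. Full BP Decoding Above the Threshold

In this section, we prove Proposition 2. It suffices to consider full BP on the terminated ensemble.

### A. Comparison With Independent Edge Variables

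Place $n$ labeled edges uniformly in distinct sockets of $M'$ CNs, conditioned on every CN receiving at least two. Let $\pi(n,M')$ be the probability that a given edge lies in a CN with exactly two edges. Put $\kappa=1-2/k$ and $g(x)=(1+1/x)e^{-\kappa x}$.

**Lemma 3.** *There is an absolute integer $q\ge3$ such that, for large $M$, all $M'\le M$, and $qM<n\le kM'$,*
$$\pi(n,M')\le1-\exp\big(-(n-1)g(n/M)/M\big).\tag{11}$$

*Proof:* By compactness, it suffices to prove strict inequality in the limit along sequences with $n/M\to x$ and $n/M'\to y$, where $q\le x\le y\le k$. If $y=k$, then $\pi\to0$.

Suppose that $y<k$. A sequence of CN degrees $(i_c)$ has probability proportional to $\prod_c\binom k{i_c}$. By the method of types [19, Ch. 11], the empirical degree distribution converges in probability to the unique maximizer of $\sum_i\nu_i\ln\big(\binom ki/\nu_i\big)$ among distributions on $\{2,\ldots,k\}$ with mean $y$. This is the law of $D\sim\mathrm{Bin}(k,u/k)$ given $D\ge2$, where $u$ is chosen so that $\mathbb E[D\mid D\ge2]=y$. Hence
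$$\pi\to\pi_\infty=\frac{2\Pr\{D=2\}}{\mathbb E[D\mathbf 1_{\{D\ge2\}}]}=\frac{(k-1)\frac uk(1-\frac uk)^{k-2}}{1-(1-\frac uk)^{k-1}}\le\frac{ue^{-\kappa u}}{1-e^{-u/2}}.$$
Clearly $u\le y$, and conditioning on the location of the second success shows that $y\le u+2$. Also, $u\ge y\Pr\{D\ge2\}\ge y(1-(1+u)e^{-u/2})$. Thus $y-u=O(y^2e^{-y/2})$. If $q$ is a large enough absolute constant,
$$-\ln(1-\pi_\infty)\le ye^{-\kappa y}\big(1+O(y^2e^{-y/2})\big)<(y+1)e^{-\kappa y}\le xg(x).\qquad∎$$

We take $z_0>q$. Lemma 3 gives no information about positions with few remaining edges, so we will expose the graph directly at some positions. Fix any set of CN positions and call them *special*. The others are *ordinary*.

**Lemma 4.** *For large $M$, one can construct on one probability space three independent objects: the erasure pattern, the graph at the special positions, and a family of i.i.d. integers $\theta_{v,j}$, $v\in V_j$. The same space carries a set $\mathcal R$ distributed as the set left erased by full BP, and the following properties hold.*

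1. *For $q\le x\le2\ell$,*
$$\Pr\{\theta_{v,j}\le\lceil xM\rceil\}\ge\exp\big(-(1+2/x)e^{-x}\big).\tag{12}$$
2. *$\mathcal R$ contains every set $S$ of erased VNs such that no CN at a special position has exactly one neighbor in $S$ and*
$$\theta_{v,j}\le|S\cap V_j|\quad\text{for all ordinary }j\text{ and all }v\in S\cap V_j.\tag{13}$$

*Proof:* Fill the empty sockets with edges of known dummy VNs. Expose the erasures and the special positions. At each ordinary position, all $Mk$ edges are initially *present* and all $M$ CNs are *open*. Apply the following moves, in an order given by a fixed rule, until neither is possible.

- If a CN at a special position has exactly one unknown neighbor, declare that neighbor known.
- Delete a present edge of a known VN at an ordinary position. If this leaves exactly one edge in its CN, expose that CN and that *partner* edge. Then delete the partner, declare its VN known, and close the CN. Otherwise, expose nothing further.

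This is a peeling schedule, so the final unknown set $\mathcal R$ is the output of full BP.

Given the history, the placements at the ordinary positions are independent. Each is uniform among the placements of the present edges that give every open CN at least two. To see this, consider a deletion with $n$ present edges and $M'$ open CNs. If a partner is exposed, the other edges remain uniform on the other CNs. If not, each admissible placement of the remaining edges has the same number $kM'-n+1$ of extensions. Consequently, a partner appears with probability $\pi(n,M')$ and is uniform among the other $n-1$ edges.

We may simulate these transitions with any source of randomness. For each edge and each $n\in(qM,kM]$, independently *mark the edge at level $n$* with probability $1-e^{-g(n/M)/M}$. At a deletion with $n>qM$, inspect the level-$n$ marks of the other $n-1$ present edges. These marks have not been used before, because $n$ strictly decreases at each position.

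At least one of these edges is marked with probability $\bar\pi$, the right side of (11). In that case, choose a marked edge uniformly and accept it as the partner with probability $\pi(n,M')/\bar\pi\le1$. In all other cases there is no partner. This reproduces the transition law. For $n\le qM$, use separate randomness.

Let $\theta_{v,j}$ be the highest level at which the edge $(v,j)$ is marked, or $qM$ if there is none. Since $g$ decreases,
$$-\ln\Pr\{\theta_{v,j}\le\lceil xM\rceil\}\le\int_x^\infty g\le(1+1/x)e^{-\kappa x}/\kappa.$$
For $x\le2\ell$ and large $d$, we have $e^{2x/k}/\kappa\le1+1/(x+1)$. This gives (12).

Finally, suppose that $v$ is the first VN of $S$ to be declared known. This cannot happen at a special position. If it happens at an ordinary position $j$, then just before the move all edges from $S\cap V_j$ were present, together with the deleted edge. By (13), $n>|S\cap V_j|\ge\theta_{v,j}\ge qM$. The edge $(v,j)$ was then chosen by a mark at a level above $\theta_{v,j}$, which is impossible. ∎

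### B. A Local Event That Stops the Wave

Define $x_j=j$ for $0\le j\le q$, and
$$x_{j+1}=x_j+s_j,\qquad s_j=\max\{x_je^{-x_j},\rho\},\qquad j\ge q.$$
Let $r$ be the first index with $x_r\ge\ell+2\ln\ell$, and put $h=x_r$. Then $h\le\ell+2\ln\ell+1$, and (4) gives $r\le h/\rho\le8d/\ell\le d/4$. Set $m_j=\lceil x_jM\rceil$ for $j\le r$ and $m_j=m_r$ for $j>r$.

Call a VN $v$ *robust* if it is erased and all $d$ variables $\theta_{v,j}$ are at most $m_r$. By (12), the VNs are robust independently, each with probability
$$\epsilon'\ge\epsilon\exp(-2de^{-h})\ge\epsilon(1-2/\ell^2).\tag{14}$$

Suppose that the CN positions $1,\ldots,q$ are special. We say that there is a *left wall* at position 1 if the following four conditions hold.

- (W1) Each position $j\le r$ has at least $m_j-m_{j-1}$ erased VNs. Let $\mathcal T$ consist of the first $m_j-m_{j-1}$ of them at each such position.
- (W2) No CN at positions $1,\ldots,q$ has exactly one neighbor in $\mathcal T$.
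- (W3) $\theta_{v,j}\le m_j$ for all $j>q$ and all $v\in\mathcal T\cap V_j$.
- (W4) The positions $r+1,\ldots,d$ together contain at least $m_r+qM$ robust VNs.

Left walls at other positions are defined by translation.

**Lemma 5.** *For an absolute constant $C_3$ and large $M$, a left wall has probability at least $e^{-M(\Gamma+C_3\ln z)}$.*

*Proof:* Condition (W4) is independent of the others. Its probability tends to one, because the mean count is at least $\ell^2M/8$ whereas $m_r+qM\le2\ell M$. Given an erasure pattern satisfying (W1), conditions (W2) and (W3) are independent.

For (W2), place the $jM$ edges of $\mathcal T$ at a position $j\le q$ in turn, and let $m=\lfloor M/2\rfloor$. Require the first $m$ edges to enter distinct CNs, the next $m$ to enter these CNs one each, and all the others to enter these same CNs. This has probability at least $2^{-m}\,m!\,(2M)^{-m}\,4^{-qM}=e^{-O(M)}$. Hence (W2) has probability at least $e^{-O(M)}$.

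Apply (3) with $n=N/M$ to (W1), and (12) to (W3). Then $-M^{-1}\ln\Pr\{\text{wall}\}$ is at most
$$q\ln\frac1\rho+\sum_{j=q}^{r-1}\Big[I_\rho(s_j)+2(s_j-\rho)^2+(x_j+2)e^{-x_j}\Big]+d(h+2)e^{-h}+O(1).\tag{15}$$
The first term is $\int_0^q\varphi+O(1)$. The term $d(h+2)e^{-h}$, which accounts for the CN positions $r,\ldots,r+d-1$, is at most one.

If $x_j\ge z$, then $s_j=\rho$. These indices contribute at most $\sum_{n\ge0}(z+n\rho+2)e^{-z-n\rho}=O(1)$ to the sum.

If $x_j<z$, then $s_j=x_je^{-x_j}$, and the summand is at most
$$s_j\Big[\varphi(x_j)+\frac{\rho e^{x_j}}{x_j}+2x_je^{-x_j}+\frac2{x_j}\Big].$$
These terms form Riemann sums with steps $s_j\le1$. Each of the last three functions in the bracket changes by a bounded factor over one step. Together, they contribute
$$O\Big(\int_1^{z+1}\big(\rho e^x/x+xe^{-x}+1/x\big)\,dx\Big)=O(\ln z).$$
The same reasoning gives $\sum s_j^2=O(1)$ over these indices. Since $\varphi$ is 1-Lipschitz on $[1,\infty)$ and $\varphi(z)=0$, the remaining sum is $\int_q^z\varphi+O(1)$. By (5), the expression (15) is at most $\Gamma+O(\ln z)$. ∎

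### C. Bit Error Probability

Let $T=\lceil e^{M(\Gamma+C_3\ln z+1)}\rceil$. If $C_2$ is large enough, then $T=o(L)$. It thus suffices to consider a position $i$ at distance more than $4d(T+1)$ from both ends of the chain.

Take $i-4dn$, $n=1,\ldots,T$, as candidate positions for a left wall. Define *right walls* and their candidates by the reflection that maps VN position $t$ to $2i-t$ and CN position $j$ to $2i-j+d-1$. The special positions are the groups of $q$ CN positions belonging to these $2T$ candidates. Different groups are more than $2d$ apart.

Different candidates depend on disjoint sets of independent variables. By Lemma 5, with probability $1-o(1)$ there is a left wall at some $a<i$ and a right wall at some $b>i$.

Next, we require every run of $d$ positions in $[i-4dT,i+4dT]$ to contain at least $m_r+qM$ robust VNs. Let $\lambda'=k\epsilon'$. By (2), this requirement is violated with probability at most
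$$(8dT+1)\,e^{-MI_{\lambda'}(h+q)}.\tag{16}$$
If $\lambda\le\ell^2$, then $\lambda-2\le\lambda'\le\lambda$, and (6) gives
$$I_{\lambda'}(h+q)\ge I_\lambda(h+q)-2\ge\Gamma+(C_2-O(1))\ln^2\ell.$$
If $\lambda>\ell^2$, then $\lambda'\ge\ell^2-2$, so $I_{\lambda'}(h+q)\ge\ell^2-O(\ell\ln\ell)$, whereas $\Gamma\le\ell^2/2$. In both cases, (16) tends to zero if $C_2$ is large enough.

Assume that both walls exist and that the requirement holds. Let $S_0$ consist of the two sets $\mathcal T$ and all robust VNs at positions $a+r,\ldots,b-r$. Obtain $S$ by peeling $S_0$ with the CNs at special positions only. Then no such CN has exactly one neighbor in $S$. Moreover:

- No VN of either set $\mathcal T$ is removed. This follows from (W2), since $\mathcal T$ meets no special positions other than its own.
- At most $qM$ VNs are removed from any $V_j$. Indeed, $V_j$ meets at most one special group, and each CN removes at most one VN.
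- No VN at position $i$ is removed, since these VNs meet no special position.

We now verify (13). Shift the indices so that $a=1$, and let $j$ be ordinary.

If $j\le d$, then $S\cap V_j$ contains $m_j$ VNs of $\mathcal T$. Every $v\in S\cap V_j$ has $\theta_{v,j}\le m_j$. For $v\in\mathcal T$ this is (W3). The other VNs are robust and occur only when $j>r$, where $m_j=m_r$.

If $d<j\le b-r$, then $V_j$ either contains the positions $r+1,\ldots,d$ or lies within the positions $r+1,\ldots,b-r$. By (W4) or by the requirement on runs, $|S_0\cap V_j|\ge m_r+qM$. Hence $|S\cap V_j|\ge m_r\ge\theta_{v,j}$ for all $v\in S\cap V_j$. The positions $j>b-r$ follow by reflection.

By Lemma 4, $S\subseteq\mathcal R$. Thus, with probability $1-o(1)$ uniformly in $i$, every robust VN at position $i$ belongs to $\mathcal R$. By (14), $\liminf P_b\ge\epsilon(1-2/\ell^2)$. This proves Proposition 2. ∎

## VI. Conclusion

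We determined the BEC threshold of the semi-structured SC-LDPC ensemble of large degree when the chain length grows before the component code length and the number of iterations is unlimited. The balance between stalls and spontaneous restarts places it at $\ln^2d_v/(2d_c)$, with an additive error $O((\ln\ln d_v)^2/d_c)$. Up to this error, a window of one position has the same threshold as full BP. At a fixed rate the threshold vanishes as the degrees grow, although MAP decoding of the terminated chain tolerates a constant erasure probability at every length.

Several questions remain open. We have not shown that the transition occurs at a single value of $\epsilon$ inside the error interval, nor how the window size affects its location there. It would also be useful to compute the threshold for practical degrees, and for protograph ensembles and ensembles with a smoothing parameter.

## References

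[1] A. Jiménez Feltström and K. S. Zigangirov, "Time-varying periodic convolutional codes with low-density parity-check matrix," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

[2] M. Lentmaier, A. Sridharan, D. J. Costello, and K. S. Zigangirov, "Iterative decoding threshold analysis for LDPC convolutional codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[3] S. Kudekar, T. J. Richardson, and R. L. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[4] A. R. Iyengar, M. Papaleo, P. H. Siegel, J. K. Wolf, A. Vanelli-Coralli, and G. E. Corazza, "Windowed decoding of protograph-based LDPC convolutional codes over erasure channels," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[5] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

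[6] P. M. Olmos and R. L. Urbanke, "A scaling law to predict the finite-length performance of spatially-coupled LDPC codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[7] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "Finite-length scaling of spatially coupled LDPC codes under window decoding over the BEC," *IEEE Trans. Commun.*, vol. 68, no. 10, 2020.

[8] P. M. Olmos and R. Urbanke, "Scaling behavior of convolutional LDPC ensembles over the BEC," arXiv:1107.2229, 2011.

[9] K. Klaiber, S. Cammerer, L. Schmalen, and S. ten Brink, "Avoiding burst-like error patterns in windowed decoding of spatially coupled LDPC codes," arXiv:1810.01137, 2018.

[10] M. Zhu, D. G. M. Mitchell, M. Lentmaier, and D. J. Costello, "Decoder error propagation mitigation for spatially coupled LDPC codes," arXiv:2004.08530, 2020.

[11] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "On doped SC-LDPC codes for streaming," arXiv:2104.11090, 2021.

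[12] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, no. 4, 1975.

[13] M. Cottrell, J.-C. Fort, and G. Malgouyres, "Large deviations and rare events in the study of stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 28, no. 9, 1983.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[15] M. G. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. A. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[16] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, vol. 21, 1988.

[17] S. K. Nandi, G. Biroli, and G. Tarjus, "Spinodals with disorder: From avalanches in random magnets to glassy dynamics," *Phys. Rev. Lett.*, vol. 116, 145701, 2016.

[18] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

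[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
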